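\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HV}{\mathcal{H}_{\mathcal{V}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KY}{\dim_{\mathrm{KY}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\title{On entropy and the dimension of pullback attractors\\ in recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reservoir computer driven by an $m$-dimensional dynamical system is often expected to explore a set of dimension at most $m$. Fadera recently stated such a bound for the box-counting dimension of the pullback attractor, assuming the echo state property. We show that the bound is false in that generality and determine what replaces it. For every compact shift-invariant space of inputs, the best bound valid for all $C^1$ reservoirs with contraction factor $\mu$ is exactly the dimension of the input space in the metric with weights $\mu^k$. Our main result concerns Lipschitz observations of a $C^\infty$ diffeomorphism of an $m$-manifold with topological entropy $h$. We bound the dimension of the pullback attractor using only $m$, $h$ and the conditional Lyapunov exponents of the reservoir, without hyperbolicity, genericity or the echo state property. For $\mu$-contracting reservoirs the bound is $\max\{m,\,m-1+h/\log(1/\mu)\}$. This is optimal for every smooth diffeomorphism of a closed surface and every smooth flow on a closed three-manifold. For these systems, and for the Lorenz equations, the bound $m$ holds for all $\mu$-contracting reservoirs if and only if $\mu\le e^{-h}$.
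\end{abstract}

\section{Introduction}

In reservoir computing, a signal is fed into a fixed recurrent network and only a readout of the network state is trained \cite{jaeger}. When the signal comes from a chaotic system, such networks can reproduce its attractor and several of its dynamical invariants \cite{pathak}. The states on which the readout is fitted lie near the pullback attractor of the driven network. It is therefore natural to ask when this set has a small dimension, however many neurons the network has.

Fadera \cite{fadera} studied this question for systems of the form
\begin{equation}\label{eq:main}
\bx[n]=g(\bu[n],\bx[n-1]).
\end{equation}
The main result of that paper, Theorem 3.4, concerns inputs that are trajectories of a bi-Lipschitz homeomorphism $\phi$ of a compact set $U$. It asserts that, under the echo state property (ESP), the pullback attractor has box-counting dimension at most $\dim_BU$. In particular, an $m$-dimensional smooth system would produce an attractor of dimension at most $m$. A further hypothesis is needed, because a slowly contracting filter can raise the dimension of a chaotic signal. This effect goes back to Kaplan, Mallet-Paret and Yorke \cite{kmy} and Badii et al.\ \cite{badii}, and it has been observed in reservoirs \cite{hart}. Section \ref{ssec:counter} gives an elementary counterexample satisfying all the hypotheses of \cite[Theorem 3.4]{fadera}.

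Several valid estimates are known. If the reservoir contracts by a factor $\mu$ with $\mu\Lip(\phi^{-1})<1$, its state is a Lipschitz function of the driving state, and dimension cannot increase \cite{stark,gho}. Outside this regime one can apply the Lyapunov dimension bound \cite{do,hunt,ci} to the coupled system. That bound involves the Lyapunov exponents of the driver, and a single repelling fixed point can make it arbitrarily large. Exact formulas are known for certain skew products over hyperbolic systems \cite{kmy,groger,diaz}. For general nonautonomous systems, Chepyzhov and Vishik \cite{cv} estimate the attractor through covering numbers of the input space; see also \cite{clm}, and \cite{zelik} for the role of exponentially weighted metrics. To use such estimates for chaotic inputs, one still has to find those covering numbers.

In this paper we show that, for a smooth driver, the only information needed is its dimension $m$ and its topological entropy $h$. Let $\HV$ be the union of the fibres of the pullback attractor. For every Lipschitz observation of a $C^\infty$ diffeomorphism and every $C^1$ reservoir, with or without the ESP, we prove that
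\begin{equation}\label{eq:intro}
\dim_B\HV\le m-2+\sup_\nu\,\KY\bigl(h,-h,\lambda_1(\nu),\dots,\lambda_{N_r}(\nu)\bigr).
\end{equation}
Here $\KY$ is the Kaplan--Yorke expression, $\nu$ runs over the ergodic measures of the driven system, and the $\lambda_i(\nu)$ are the conditional Lyapunov exponents. In other words, the whole Lyapunov spectrum of the driver may be replaced by $(h,0,\dots,0,-h)$. For a reservoir that contracts by a factor $\mu$, this gives
\begin{equation}\label{eq:intro2}
\dim_B\HV\le\max\Bigl\{m,\ m-1+\frac{h}{\log(1/\mu)}\Bigr\}.
\end{equation}
The bound $m$ proposed in \cite{fadera} is thus correct when $\mu\le e^{-h}$, even if the synchronisation map is not Lipschitz. We prove that \eqref{eq:intro2} is optimal for each smooth diffeomorphism of a closed surface and each smooth flow on a closed three-manifold. We also identify the optimal bound for contracting reservoirs over an arbitrary input space.

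The proof of \eqref{eq:intro} uses Yomdin's reparametrisation theorem \cite{yomdin,gromov}. A direct application of that theorem gives $m+h/\log(1/\mu)$ in place of \eqref{eq:intro2}, which exceeds $m$ whenever $h>0$. The main new step is a covering argument with paths (Lemma \ref{lem:cover}) that saves the last dimension.

Section \ref{sec:back} fixes the setting. Section \ref{ssec:general} treats general input spaces, Section \ref{ssec:smooth} proves the main result (Theorem \ref{thm:main}), and Section \ref{ssec:lower} contains the matching lower bounds. The examples of Section \ref{sec:examples} show why the hypotheses are needed, and Section \ref{sec:disc} describes what remains open.

\section{Background}\label{sec:back}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the associated operator norm, and $t^+=\max\{t,0\}$. The singular values of a square matrix $A$ are $\alpha_1(A)\ge\alpha_2(A)\ge\cdots$.

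Let $N(Z,\eps)$ be the least number of sets of diameter at most $\eps$ that cover a totally bounded pseudometric space $Z$. The upper box-counting dimension is
\[
\dim_BZ=\limsup_{\eps\to0}\frac{\log N(Z,\eps)}{\log(1/\eps)} .
\]
Its value is unchanged if $\eps$ runs through a geometric sequence, or if $N(Z,\eps)$ is replaced by the largest size of an $\eps$-separated set, meaning a set whose points have pairwise distances at least $\eps$.

Given a list of $n$ numbers in $[-\infty,\infty)$, arrange it as $\ell_1\ge\dots\ge\ell_n$, and let $j\ge0$ be the largest index with $\ell_1+\dots+\ell_j\ge0$. The Kaplan--Yorke dimension of the list is $n$ if $j=n$, and otherwise
\[
\KY(\ell_1,\dots,\ell_n)=j+\frac{\ell_1+\dots+\ell_j}{|\ell_{j+1}|}.
\]

\subsection{The space of input sequences}

Let $U\subset\R^{N_{\rm in}}$ be compact and let $\theta$ denote the left shift on bi-infinite sequences. An \emph{input space} is a non-empty compact set $\V\subset U^\Z$ with $\theta\V=\V$. For $\mu\in(0,1)$ put
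\[
d^\mu(\bu,\bv)=\sup_{k\ge0}\mu^k\,|\bu[-k]-\bv[-k]|,\qquad D_\V(\mu)=\dim_B(\V,d^\mu)\in[0,\infty].
\]
The pseudometric $d^\mu$ involves only the past. Throughout, $\chi=\log(1/\mu)$.

If $0<\kappa<\mu$ and $t=\log\mu/\log\kappa$, then $d^\mu\le(\diam U)^{1-t}(d^\kappa)^t$. Hence
\begin{equation}\label{eq:cont}
D_\V(\kappa)\ge\frac{\log\mu}{\log\kappa}\,D_\V(\mu).
\end{equation}

\begin{definition}\label{def:driver}
Let $r\in\mathbb N\cup\{\infty\}$. A \emph{$C^r$ driver} consists of a closed smooth manifold $M\subset\R^d$ of dimension $m\ge1$, a $C^r$ diffeomorphism $\phi$ of $M$, a non-empty compact set $K\subset M$ with $\phi(K)=K$, and a Lipschitz observation $\omega:K\to U$. Its input space is
\[
\V=\{(\omega(\phi^ny))_{n\in\Z}:y\in K\}.
\]
We put
\[
h=h_{\rm top}(\phi|_K),\qquad R=\lim_{n\to\infty}\frac1n\log\max_M\|D\phi^{-n}\|,\qquad h_r=h+\frac{mR}{r},
\]
so that $h_\infty=h$.
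\end{definition}

Two further conditions will be used for lower bounds only. We call $K$ \emph{attracting} if $K=\bigcap_{n\ge0}\phi^n(O)$ for some neighbourhood $O$ of $K$; this includes $K=M$. We call $\omega$ \emph{faithful} if there are $C$ and $\ell$ such that
\begin{equation}\label{eq:faithful}
|y-y'|\le C\max_{0\le i\le\ell}|\omega(\phi^{-i}y)-\omega(\phi^{-i}y')|\qquad(y,y'\in K).
\end{equation}
The full observation $\omega(y)=y$ is faithful. So is any $C^1$ observation on $M$ that has a delay map which is an embedding.

\subsection{Recurrent networks as nonautonomous dynamical systems}

A \emph{reservoir} is a non-empty compact set $X\subset\R^{N_r}$ together with a map $g$ that is $C^1$ on a neighbourhood of $U\times X$ and satisfies $g(U\times X)\subset X$. It is \emph{$\mu$-contracting} if $X$ is convex and the derivative in the state variable satisfies $\|D_2g\|\le\mu<1$ on $U\times X$. An echo state network (ESN) is the reservoir $g(u,x)=\tanh(Wx+W^{\rm in}u)$ on $[-1,1]^{N_r}$. It is $\mu$-contracting if $\|W\|\le\mu$.

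Let $\mathcal S$ be the set of \emph{entire solutions}, that is, of pairs $z=(\bu,\bx)\in\V\times X^\Z$ satisfying \eqref{eq:main} for all $n\in\Z$. It is non-empty, compact and shift-invariant. The fibre of the pullback attractor over $\bu$ consists of the points $\bx[0]$ with $(\bu,\bx)\in\mathcal S$. As in \cite{fadera}, we study the union of the fibres,
\[
\HV=\{\bx[0]:(\bu,\bx)\in\mathcal S\}.
\]
The ESP means that every $\bu\in U^\Z$ has exactly one entire solution. It holds for contracting reservoirs.

For $z=(\bu,\bx)\in\mathcal S$ and $T\in\mathbb N$ let
\[
J_T(z)=D_2g(\bu[0],\bx[-1])\,D_2g(\bu[-1],\bx[-2])\cdots D_2g(\bu[-T+1],\bx[-T]).
\]
Then $J_{T+T'}(z)=J_T(z)J_{T'}(\theta^{-T}z)$. For an ergodic shift-invariant probability measure $\nu$ on $\mathcal S$, the \emph{conditional Lyapunov exponents} are the $\nu$-almost sure limits
\[
\lambda_i(\nu)=\lim_{T\to\infty}\frac1T\log\alpha_i(J_T(z))\in[-\infty,\infty).
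\]
We pass from exponents to uniform estimates with the following theorem \cite{schreiber,ss}, in the form given in \cite[Appendix A]{morris}.

\begin{theorem}[Semi-uniform subadditive ergodic theorem]\label{thm:semi}
Let $S$ be a continuous map of a compact metric space $Z$. Let $f_T:Z\to[-\infty,\infty)$ be upper semicontinuous functions with $f_{T+T'}\le f_T+f_{T'}\circ S^T$. Then
\[
\lim_{T\to\infty}\frac1T\max_Zf_T=\max_{\nu\ \mathrm{ergodic}}\ \lim_{T\to\infty}\frac1T\int f_T\,d\nu .
\]
\end{theorem}

By Kingman's theorem, the limit on the right is also the $\nu$-almost sure limit of $f_T/T$.

\section{Dimension of the pullback attractor}\label{sec:dim}

\subsection{Upper bound for general input sequence spaces}\label{ssec:general}

To locate the present state accurately, one needs accurate knowledge of recent inputs but only rough knowledge of old ones. The first lemma makes this quantitative. It is the ellipsoid covering argument of \cite{do,cv}, with an input accuracy that depends on time. For a square matrix $A$ and $p>0$ put
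\[
\Pi(A,p)=\prod_i\max\{1,e^p\alpha_i(A)\}=\max_{j\ge0}\,e^{pj}\,\|{\textstyle\bigwedge^j}A\|.
\]
Let $c_0=(5\sqrt{N_r})^{N_r}$.

\begin{lemma}\label{lem:fibre}
Fix a reservoir, $T\in\mathbb N$ and $\bar p>0$. There are $\rho_*,c\in(0,1]$ and $C>0$ with the following property. Let $L\in\mathbb N$ and $p_1,\dots,p_L\in(0,\bar p]$, and define $\rho_L=\rho_*$ and $\rho_{l-1}=e^{-p_l}\rho_l$. Suppose that $E\subset\mathcal S$ satisfies, for $l=1,\dots,L$,
\begin{enumerate}
\item[(i)] $\Pi(J_T(\theta^{-(l-1)T}z),p_l)\le M_l$ for all $z\in E$;
\item[(ii)] $|\bu[-k]-\bu'[-k]|\le c\rho_{l-1}$ for all $(\bu,\bx),(\bu',\bx')\in E$ and $(l-1)T\le k<lT$.
\end{enumerate}
Then $\{\bx[0]:(\bu,\bx)\in E\}$ is covered by at most $C\prod_{l=1}^L(c_0M_l)$ sets of diameter at most $\rho_0$.
\end{lemma}

\begin{proof}
Let $F(\underline u,x)$ be the state reached from $x$ after the $T$ inputs $\underline u\in U^T$. The map $F$ is $C^1$ near the compact set $U^T\times X$. So there are $\rho_*\in(0,1]$ and $C_1\ge1$ such that, on this set,
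\begin{equation}\label{eq:taylor}
|F(\underline u',x')-F(\underline u,x)-D_2F(\underline u,x)(x'-x)|\le\tfrac12e^{-\bar p}|x'-x|+C_1\max_i|u_i'-u_i|
\end{equation}
whenever $|x'-x|$ and all $|u_i'-u_i|$ are at most $\rho_*$. Put $c=1/(2C_1)$ and $C=N(X,\rho_*)$.

Split $E$ into at most $C$ pieces, on each of which $\bx[-LT]$ varies by at most $\rho_L$. Suppose that $\bx[-lT]$ varies by at most $\rho_l$ on some piece. Choose $z$ in that piece and put $A=J_T(\theta^{-(l-1)T}z)$. By (ii) and \eqref{eq:taylor}, the values of $\bx[-(l-1)T]$ on the piece lie within distance $\rho_{l-1}$ of a translate of the ellipsoid $\{Av:|v|\le\rho_l\}$. They therefore lie in a rectangular box with sides $2\rho_{l-1}(e^{p_l}\alpha_i(A)+1)$. This box is covered by
\[
\prod_i\bigl\lceil2\sqrt{N_r}\,(e^{p_l}\alpha_i(A)+1)\bigr\rceil\le c_0\,\Pi(A,p_l)\le c_0M_l
\]
cubes of diameter $\rho_{l-1}$. Split the piece accordingly, and carry out this step for $l=L,\dots,1$.
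\end{proof}

The next theorem replaces Theorem 3.1 and Corollary 3.2 of \cite{fadera}. The weights on the input space now enter the fibre term as well. The estimate is a relative form of Thieullen's bounds by $\alpha$-entropy \cite{thieullen}.

\begin{theorem}\label{thm:general}
For every input space $\V$, every reservoir and every $\mu=e^{-\chi}\in(0,1)$,
\[
\dim_B\HV\le D_\V(\mu)+\sup_{\nu\ \mathrm{ergodic}}\ \sum_{i=1}^{N_r}\Bigl(1+\frac{\lambda_i(\nu)}{\chi}\Bigr)^+ .
\]
In particular, $\dim_B\HV\le D_\V(\mu)$ if the reservoir is $\mu$-contracting.
\end{theorem}

\begin{proof}
We may assume $D_\V(\mu)<\infty$. Put $\Lambda=\sup_\nu\sum_i(\chi+\lambda_i(\nu))^+$ and let $\gamma>0$. The functions $\log\Pi(J_T,\chi T)$ are continuous and subadditive over $\theta^{-1}$. By Theorem \ref{thm:semi}, $\Pi(J_T,\chi T)\le e^{(\Lambda+\gamma)T}$ on $\mathcal S$ for all large $T$.

Fix such a $T$ and use Lemma \ref{lem:fibre} with $p_l=\bar p=\chi T$, so that $\rho_0=\rho_*\mu^{LT}$. For large $L$, the space $\V$ is covered by at most $\rho_0^{-D_\V(\mu)-\gamma}$ sets of $d^\mu$-diameter at most $c\mu^T\rho_0$. The entire solutions over one such set satisfy (ii), because $\mu^{T-k}\rho_0\le\rho_{l-1}$ for $k<lT$. Thus
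\[
N(\HV,\rho_0)\le C\rho_0^{-D_\V(\mu)-\gamma}\bigl(c_0e^{(\Lambda+\gamma)T}\bigr)^L .
\]
Letting $L\to\infty$ gives $\dim_B\HV\le D_\V(\mu)+\gamma+(\Lambda+\gamma)/\chi+(\log c_0)/(\chi T)$. Now let $T\to\infty$ and then $\gamma\to0$.
\end{proof}

\subsection{Upper bound for inputs from a smooth dynamical system}\label{ssec:smooth}

Fix a $C^r$ driver and write $f=\phi^{-1}$. The Bowen balls of $f$ are
\[
B(y,k,\eta)=\{y'\in M:|f^iy'-f^iy|\le\eta\text{ for }0\le i\le k\}.
\]
We use the following form of the reparametrisation theorem of Yomdin and Gromov \cite{yomdin,gromov}. It is the form that underlies Buzzi's bound on tail entropy; see \cite{buzzi} and \cite[Section 3.1]{bly}.

\begin{theorem}[Yomdin, Gromov]\label{thm:yomdin}
For every $\gamma>0$ there are $\eta\in(0,1)$ and $C>0$ such that the following holds for all $y\in M$ and $k\ge0$. The ball $B(y,k,\eta)$ is covered by the images of at most $Ce^{(mR/r+\gamma)k}$ maps $\sigma:[0,1]^m\to M$ for which $f^i\circ\sigma$ is $1$-Lipschitz for all $0\le i\le k$.
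\end{theorem}

This theorem describes orbit segments of length $n$ to accuracy $\eps$ using about $e^{h_rn}\eps^{-m}$ sets. The next lemma shows that if accuracy $\eps_k$ suffices at time $k$, then one of the $m$ factors $1/\eps$ can be replaced by $1/\eps_k$.

\begin{lemma}\label{lem:cover}
For every $\gamma>0$ there are $\eta\in(0,1)$ and $C>0$ with the following property. Let $n\ge0$ and $0<\eps_0\le\eps_k\le\eta$ for $0\le k\le n$. Then $K$ is covered by at most
\begin{equation}\label{eq:count}
C\,(n+1)^m\,\eps_0^{-(m-1)}\max_{0\le k\le n}\frac{e^{(h_r+\gamma)k}}{\eps_k}
\end{equation}
sets $Y$ such that $\diam f^k(Y)\le\eps_k$ for all $0\le k\le n$.
\end{lemma}

\begin{proof}
Take $\eta$ from Theorem \ref{thm:yomdin}, applied with $\gamma/2$, and put $\delta=\eps_0/(4(n+1))$.

\emph{Step 1: connected cells.} Let $K_k=\bigcup_{y\in K}B(y,k,\eta/2)$. The entropy of $f|_K$ is $h$, so $K$ is covered by at most $C_1e^{(h+\gamma/2)k}$ balls $B(\cdot,k,\eta/2)$. The balls $B(\cdot,k,\eta)$ with the same centres cover $K_k$. Apply Theorem \ref{thm:yomdin} to each of them, and divide $[0,1]^m$ into $\lceil\sqrt m/\delta\rceil^m$ equal closed cubes. The images of these cubes form a cover $\mathcal P_k$ of $K_k$ by compact path-connected subsets of $M$, with
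\[
\#\mathcal P_k\le C_2\,e^{(h_r+\gamma)k}\delta^{-m},\qquad\diam f^i(P)\le\delta\quad(P\in\mathcal P_k,\ 0\le i\le k).
\]
The constant $C_2$ does not depend on $k$ or $\delta$.

\emph{Step 2: marked points.} For $1\le k\le n$, tile $\R^d$ by a grid of cubes of diameter $\eps_k/4$, and let $Z_k$ be the union of their boundaries. If the grid is translated uniformly at random, a given compact set of diameter at most $\delta$ meets $Z_k$ with probability at most $4d^{3/2}\delta/\eps_k$. We can therefore fix the translation so that at most
\[
4d^{3/2}C_2\,e^{(h_r+\gamma)k}\,\delta^{1-m}/\eps_k
\]
cells $P\in\mathcal P_k$ satisfy $f^k(P)\cap Z_k\ne\emptyset$. Mark one point in each of these cells. Also mark one point in every cell of $\mathcal P_0$. The total number of marked points is at most
\[
C_2\delta^{-m}+4d^{3/2}C_2\,\delta^{1-m}\sum_{k=1}^n\frac{e^{(h_r+\gamma)k}}{\eps_k},
\]
which is bounded by \eqref{eq:count} for a suitable $C$.

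\emph{Step 3: every orbit stays close to a marked orbit.} Fix $y\in K$. We claim that for each $0\le k\le n$ there is a path $\zeta_k:[0,1]\to M$ from $y$ to a marked point such that
\begin{equation}\label{eq:path}
|f^i\zeta_k(t)-f^iy|\le\frac{\eps_i}{4}+(k+1)\delta\qquad(0\le i\le k,\ 0\le t\le1).
\end{equation}
Note that the right side is at most $\eps_i/2$. For $k=0$, take a cell of $\mathcal P_0$ containing $y$, and join $y$ to its marked point inside that cell.

Suppose that $\zeta_{k-1}$ has been constructed. If $f^k\circ\zeta_{k-1}$ avoids $Z_k$, then it stays in one cube of the grid, and $\zeta_k=\zeta_{k-1}$ satisfies \eqref{eq:path}.

Otherwise let $t_0$ be the first time at which $f^k\circ\zeta_{k-1}$ meets $Z_k$, and put $y'=\zeta_{k-1}(t_0)$. On $[0,t_0]$ the path $f^k\circ\zeta_{k-1}$ stays in one closed cube. Together with the induction hypothesis, this gives
\[
|f^i\zeta_{k-1}(t)-f^iy|\le\eps_i/4+k\delta\qquad(0\le i\le k,\ 0\le t\le t_0).
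\]
In particular $y'\in B(y,k,\eta/2)\subset K_k$, so $y'$ lies in some $P\in\mathcal P_k$. Since $f^ky'\in Z_k$, this cell has a marked point. Let $\zeta_k$ follow $\zeta_{k-1}$ from $y$ to $y'$, and then follow a path in $P$ to that marked point. Along the second part each $f^i$ with $i\le k$ moves by at most $\delta$. This proves \eqref{eq:path}.

By the case $k=n$, the sets $\{y\in K:|f^iy-f^iq|\le\eps_i/2\text{ for }0\le i\le n\}$, with $q$ marked, cover $K$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\V$ be the input space of a $C^r$ driver on an $m$-dimensional manifold, where $r\in\mathbb N\cup\{\infty\}$. For every reservoir,
\[
\dim_B\HV\le m-2+\sup_{\nu\ \mathrm{ergodic}}\KY\bigl(h_r,-h_r,\lambda_1(\nu),\dots,\lambda_{N_r}(\nu)\bigr).
\]
For a $C^\infty$ driver, $h_r$ is the topological entropy $h$ of $\phi|_K$.
\end{theorem}

\begin{proof}
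Let $s_0\in[2,N_r+2]$ be the supremum. If $s_0=N_r+2$ the bound is trivial. Otherwise fix a non-integer $s\in(s_0,N_r+2)$ and put $q=\lfloor s\rfloor$. As in the autonomous estimate of \cite{ci}, the ratio between successive covering radii will depend on the orbit.

\emph{Step 1: choice of the ratios.} Consider the block diagonal cocycle
\[
\hat J_T(z)=\diag\bigl(e^{h_rT},e^{-h_rT},J_T(z)\bigr)
\]
and the singular value function $\varphi^s=\alpha_1\cdots\alpha_q\,\alpha_{q+1}^{s-q}$, which is continuous and submultiplicative. Since $s>s_0$, the growth rate of $\varphi^s(\hat J_T)$ is negative for every ergodic $\nu$. By Theorem \ref{thm:semi} there is $a>0$ such that $\varphi^s(\hat J_T)\le e^{-asT}$ on $\mathcal S$ for all large $T$. Choose $A\ge0$ with $\|\hat J_1\|\le e^A$ on $\mathcal S$, and an integer $b\ge\max\{a,qA/(s-q)\}$. The numbers $a$ and $b$ do not depend on $T$.

Fix a large $T$. Put $p^*(z)=-\log\alpha_{q+1}(\hat J_T(z))$, which lies in $[aT,\infty]$ because $\alpha_{q+1}^s\le\varphi^s$. Define the integer
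\[
p(z)=\min\{\lceil p^*(z)\rceil,\,bT\}\in[aT,bT].
\]
We claim that
\begin{equation}\label{eq:hat}
\Pi(\hat J_T(z),p(z))\le e^{N_r+2}\,e^{sp(z)}.
\end{equation}
If $p^*\le bT$, then $\Pi(\hat J_T,p^*)=\varphi^s(\hat J_T)\,e^{sp^*}\le e^{sp}$, and rounding $p^*$ up multiplies $\Pi$ by at most $e^{N_r+2}$. If $p^*>bT$, then $p=bT$ and at most $q$ factors of $\Pi(\hat J_T,p)$ exceed $1$. In that case $\Pi(\hat J_T,p)\le e^{q(p+AT)}\le e^{sp}$ by the choice of $b$. This proves \eqref{eq:hat}.

The two added diagonal entries contribute the factor
\[
e^{p+h_rT}\max\{1,e^{p-h_rT}\}=e^{2p}\max\{1,e^{h_rT-p}\}
\]
to $\Pi(\hat J_T,p)$. Hence, for $p=p(z)$,
\begin{equation}\label{eq:Ml}
\Pi(J_T(z),p)\le\frac{e^{N_r+2}\,e^{(s-2)p}}{\max\{1,e^{h_rT-p}\}} .
\end{equation}

\emph{Step 2: types.} Let $n\in\mathbb N$. For $z\in\mathcal S$ put $p_l=p(\theta^{-(l-1)T}z)$, and let $L$ be the least integer with $p_1+\dots+p_L\ge n$. Call $(p_1,\dots,p_L)$ the type of $z$. We have
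\[
n\le p_1+\dots+p_L\le n+bT,\qquad L\le L_n:=\frac{n}{aT}+1,
\]
and there are at most $(bT+1)^{L_n}$ types.

\emph{Step 3: covering the solutions of one type.} Fix $\gamma>0$. Below, $C$ denotes constants that may depend on $T$ and $\gamma$, but not on $n$ or on the type. Fix a type, and take $c$ and $\rho_l$ from Lemma \ref{lem:fibre} with $\bar p=bT$. Then $C^{-1}e^{-n}\le\rho_0\le e^{-n}$ and $\rho_l=\rho_0e^{p_1+\dots+p_l}$. Put
\[
Q=\prod_{l=1}^L\max\{1,e^{h_rT-p_l}\}.
\]
Take $\eta$ from Lemma \ref{lem:cover}, and choose $c'\in(0,\eta]$ with $c'\Lip(\omega)\le c$. Apply that lemma on the times $0\le k<LT$, with $\eps_k=c'\rho_{l-1}$ for $(l-1)T\le k<lT$. For such $k$,
\[
e^{h_rk}\,\frac{\eps_0}{\eps_k}\le e^{h_rT}\prod_{i=1}^{l-1}e^{h_rT-p_i}\le e^{h_rT}Q .
\]
Since $LT\le n/a+T$, the lemma covers $K$ by at most
\[
C\,n^m\,e^{mn+\gamma n/a}\,Q
\]
sets $Y$. Let $E$ consist of the entire solutions of the given type whose input is $(\omega(\phi^jy))_{j\in\Z}$ for some $y\in Y$. Then $E$ satisfies condition (ii) of Lemma \ref{lem:fibre}, and \eqref{eq:Ml} gives condition (i). So the points $\bx[0]$ arising from $E$ are covered by at most
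\[
C\,(c_0e^{N_r+2})^{L_n}\,e^{(s-2)n}\,Q^{-1}
\]
sets of diameter at most $e^{-n}$.

\emph{Step 4: conclusion.} The factor $Q$ cancels when the last two counts are multiplied. Summing over types gives
\[
N(\HV,e^{-n})\le C\,n^m\bigl((bT+1)c_0e^{N_r+2}\bigr)^{L_n}e^{(m+s-2+\gamma/a)n}.
\]
Therefore
\[
\dim_B\HV\le m+s-2+\frac\gamma a+\frac{\log\bigl((bT+1)c_0e^{N_r+2}\bigr)}{aT}.
\]
Let $\gamma\to0$, then $T\to\infty$, and finally $s\downarrow s_0$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\V$ be the input space of a $C^\infty$ driver.
\begin{enumerate}
\item[(a)] Suppose that $\lambda_1(\nu)\le-\chi<0$ for every ergodic $\nu$, as is the case for an $e^{-\chi}$-contracting reservoir. Then
\[
\dim_B\HV\le\max\{m,\ m-1+h/\chi\}.
\]
In particular, $\dim_B\HV\le m$ if $\chi\ge h$.
\item[(b)] If $h=0$, then every reservoir satisfies $\dim_B\HV\le m+\sup_\nu\KY(\lambda_1(\nu),\dots,\lambda_{N_r}(\nu))$.
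\end{enumerate}
\end{corollary}

\begin{proof}
(a) If $\chi\ge h$, the partial sums of the ordered list $(h,-h,\lambda_1,\dots)$ are $h$, then $0$, and then negative. So its Kaplan--Yorke dimension is $2$. If $\chi<h$, every entry after the first is at most $-\chi$, so the dimension is at most $1+h/\chi$.

(b) Adding two zeros to a list raises its Kaplan--Yorke dimension by $2$.
\end{proof}

\begin{remark}
Part (b) has the form of the bound of Chepyzhov and Vishik for quasi-periodic forcing with $m$ frequencies \cite{cv}. Here it holds for every smooth driver of zero entropy, including those with saddles and sources.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} can be attained when the exponents are unequal. Let one linear neuron with contraction factor $e^{-\chi}>e^{-h}$ be forced by a smooth observation of the cat map. By \cite{kmy}, the invariant graph is either differentiable or has dimension $3-\chi/h=\KY(h,-h,-\chi)$. Adding memoryless neurons that copy the state of the driver turns $\HV$ into this graph, and adds only exponents equal to $-\infty$.
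\end{remark}

\subsection{Lower bounds}\label{ssec:lower}

We first show that the bound $D_\V(\mu)$ of Theorem \ref{thm:general} is optimal for every input space. The proof uses a random function with a component at every scale, in the spirit of Hunt and Kaloshin \cite{hk}. A cyclic permutation of the neurons prevents cancellation between nearby times.

\begin{theorem}\label{thm:optimal}
For every input space $\V$ and every $\mu\in(0,1)$,
\[
\sup\dim_B\HV=D_\V(\mu),
\]
where the supremum is over all $\mu$-contracting reservoirs, with any number of neurons.
\end{theorem}

\begin{proof}
Theorem \ref{thm:general} gives one inequality. For the other we may assume that $D_\V(\mu)>0$ and, after rescaling, that $\diam U\le1$. Fix $0<\kappa<\mu$, $0<s<D_\V(\kappa)$ and $\gamma>0$. By \eqref{eq:cont}, it suffices to construct a $\mu$-contracting reservoir with $\dim_B\HV\ge s/(1+2\gamma)$. In this proof $d=N_{\rm in}$.

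\emph{Step 1: a random block.} Let $\beta:\R^d\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. Put
\[
b_{l,w}(u)=l^{-2}2^{-l}\beta(2^lu-w),\qquad\psi=\sum_{l\ge1}\sum_{w\in\Z^d}\xi_{l,w}\,b_{l,w},
\]
where the $\xi_{l,w}$ are independent and uniform on $[-1,1]$. For each $l$, a point lies in at most $2^d$ of the supports. So the series and its derivative converge uniformly, and $\psi$ is always bounded and $C^1$. Choose $L$ so large that
\begin{equation}\label{eq:L}
\sum_{i\ge1}\Bigl(\mu^{iL}+4\sqrt d\,\Lip(\beta)\,(\kappa/\mu)^{iL}\Bigr)\le\frac12 .
\end{equation}
Let $(e_i)_{i\in\Z/L\Z}$ be the standard basis of $\R^L$ and let $Se_i=e_{i+1}$. The block $x\mapsto\mu Sx+\psi(u)e_0$ has a unique bounded entire solution for each input. Its value at time $0$ is
\[
H(\bu)=\sum_{k\ge0}\mu^k\psi(\bu[-k])\,e_{k\bmod L}.
\]

\emph{Step 2: separating one pair of inputs.} We claim that for all small $\eps$ and all $\bu,\bv$ with $d^\kappa(\bu,\bv)\ge\eps$,
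\begin{equation}\label{eq:small}
\mathbb P\bigl(|H(\bu)-H(\bv)|\le\eps^{1+2\gamma}\bigr)\le\eps^\gamma .
\end{equation}
Put $a_k=|\bu[-k]-\bv[-k]|$ and choose $j$ to maximise $\kappa^ja_j$. Thus $\kappa^ja_j\ge\eps$. Choose $l\ge1$ with $2^{-l}\le a_j/(2\sqrt d)<2^{1-l}$, and $w\in\Z^d$ with $2^l\bu[-j]-w\in[-\frac12,\frac12]^d$. Some coordinate of $2^l(\bu[-j]-\bv[-j])$ has modulus at least $2$, so $b_{l,w}(\bv[-j])=0$. Define
\[
\Delta_k=\mu^k\bigl(b_{l,w}(\bu[-k])-b_{l,w}(\bv[-k])\bigr).
\]
Then $\Delta_j=\mu^jl^{-2}2^{-l}$. For $k>j$, the height of the bump gives $|\Delta_k|\le\mu^{k-j}\Delta_j$. For $k<j$, its Lipschitz constant and the inequality $a_k\le\kappa^{j-k}a_j$ give
\[
|\Delta_k|\le\mu^kl^{-2}\Lip(\beta)\,a_k\le4\sqrt d\,\Lip(\beta)\,(\kappa/\mu)^{j-k}\Delta_j .
\]

Condition on all the random coefficients except $\xi_{l,w}$. The coordinate of $H(\bu)-H(\bv)$ with index $j\bmod L$ is then an affine function of $\xi_{l,w}$. By \eqref{eq:L}, its slope is
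\[
\sum_{k\equiv j\ (\mathrm{mod}\ L)}\Delta_k\ge\frac{\Delta_j}{2}\ge\frac{\mu^ja_j}{8\sqrt d\,l^2}\ge\frac{\eps}{8\sqrt d\,l^2}.
\]
Since $a_j\ge\eps$, we have $l\le\log_2(4\sqrt d/\eps)$. The slope is therefore at least $\eps^{1+\gamma}$ for small $\eps$, uniformly in $\bu$ and $\bv$. This proves \eqref{eq:small}.

\emph{Step 3: separating many inputs.} Run $Q$ independent blocks in parallel, where $Q\gamma>2s$. This is a $\mu$-contracting reservoir on a sufficiently large closed ball in $\R^{QL}$. Since $s<D_\V(\kappa)$, there are numbers $\eps_n\le2^{-n}$ and sets $E_n\subset\V$ with $\lceil\eps_n^{-s}\rceil$ elements that are $\eps_n$-separated for $d^\kappa$. By \eqref{eq:small}, for large $n$ the probability that two distinct elements of $E_n$ give states within distance $\eps_n^{1+2\gamma}$ is at most $4\eps_n^{Q\gamma-2s}$. These bounds are summable. So almost surely, for all large $n$, the set $\HV$ contains $\lceil\eps_n^{-s}\rceil$ points that are $\eps_n^{1+2\gamma}$-separated. Hence $\dim_B\HV\ge s/(1+2\gamma)$ almost surely.
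\end{proof}

\begin{remark}
Let $\V$ consist of the trajectories of a bi-Lipschitz homeomorphism $\phi$ of $U$, as in \cite[Theorem 3.4]{fadera}. Then $D_\V(\mu)\ge\dim_BU$. By Theorem \ref{thm:optimal}, the inequality $\dim_B\HV\le\dim_BU$ holds for all $\mu$-contracting reservoirs if and only if $D_\V(\mu)=\dim_BU$. This is the case if $\mu\Lip(\phi^{-1})\le1$, since then $d^\mu(\bu,\bv)=|\bu[0]-\bv[0]|$.
\end{remark}

We next compute $D_\V(\mu)$ for smooth drivers. Let
\[
W_\eta(y)=\{y'\in M:|\phi^{-k}y'-\phi^{-k}y|\le\eta\text{ for all }k\ge0\}.
\]
We use three standard facts about an ergodic measure $\nu$ of a $C^\infty$ diffeomorphism, with entropy $h_\nu$.
\begin{enumerate}
\item Let $N_\nu(n,\eta)$ be the least number of Bowen balls $B(\cdot,n,\eta)$ whose union has measure at least $\frac12$. Then $h_\nu=\lim_{\eta\to0}\liminf_n\frac1n\log N_\nu(n,\eta)$ \cite[Theorem 1.1]{katok}.
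\item If $h_\nu>0$, then $\nu$ has a positive Lyapunov exponent (Ruelle's inequality \cite{bp}).
\item If $\nu$ has a positive exponent, then for $\nu$-almost every $y$ and every $\eta>0$ the set $W_\eta(y)$ contains a $C^1$ arc through $y$ whose tangent vector $v\ne0$ at $y$ satisfies $D\phi^{-k}v\to0$ (Pesin's unstable manifold theorem \cite{bp}).
\end{enumerate}

\begin{lemma}\label{lem:lower}
Consider a $C^\infty$ driver with $K$ attracting and $\omega$ faithful, and let $\nu$ be an ergodic measure of $\phi|_K$. Suppose that for $\nu$-almost every $y$ and every $\eta>0$, the set $W_\eta(y)$ contains a $C^1$ embedded $j$-dimensional disc. Then $D_\V(\mu)\ge j+h_\nu/\chi$ for all $\mu=e^{-\chi}\in(0,1)$.
\end{lemma}

\begin{proof}
Let $\gamma>0$. Choose $\eta\in(0,1)$ so small that $N_\nu(n,3\eta)\ge e^{(h_\nu-\gamma)n}$ for large $n$, and that $W_\eta(y)\subset K$ for all $y\in K$. The latter is possible because $K$ is attracting.

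Let $G_c$ be the set of $y\in K$ such that, for every $\eps\in(0,1]$, the set $W_\eta(y)$ contains an $\eps$-separated set of at least $c\eps^{-j}$ points. By compactness, $G_c$ is closed. As $c\downarrow0$ these sets increase to a set of full measure, so $\nu(G_c)\ge\frac12$ for some $c>0$.

For large $n$, the set $G_c$ therefore contains at least $e^{(h_\nu-\gamma)n}$ points, none of which lies in the ball $B(\cdot,n,3\eta)$ around another. For each of these points $y$, choose an $\eta\mu^n$-separated subset of $W_\eta(y)$ with at least $c\mu^{-nj}$ elements. Two chosen points belonging to different $y$ are at distance at least $\eta$ at some time in $[-n,0]$. So any two distinct chosen points $y',y''$ satisfy
\[
\sup_{k\ge0}\mu^k|\phi^{-k}y'-\phi^{-k}y''|\ge\eta\mu^n .
\]
By \eqref{eq:faithful}, their input sequences are $C^{-1}\eta\mu^{n+\ell}$-separated for $d^\mu$. There are at least $c\,e^{(h_\nu-\gamma)n}\mu^{-nj}$ of them, so $D_\V(\mu)\ge j+(h_\nu-\gamma)/\chi$.
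\end{proof}

\begin{theorem}\label{thm:exact}
Consider a $C^\infty$ driver with $K$ attracting and $\omega$ faithful.
\begin{enumerate}
\item[(a)] The bound $\dim_B\HV\le m$ holds for all contracting reservoirs if and only if $h=0$.
\item[(b)] Suppose that $m=2$, or that $m=3$ and $\phi$ is a time-$t$ map of a $C^\infty$ flow. Then $\dim_B\HV\le m$ holds for all $\mu$-contracting reservoirs if and only if $\mu\le e^{-h}$. Moreover, the supremum over $\mu$-contracting reservoirs is
\begin{equation}\label{eq:exact}
\sup\dim_B\HV=D_\V(\mu)=\max\Bigl\{m,\ m-1+\frac{h}{\log(1/\mu)}\Bigr\}
\end{equation}
for all $\mu\in[e^{-h},1)$, and for all $\mu\in(0,1)$ if $K=M$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:optimal} and Corollary \ref{cor:main}, the supremum equals $D_\V(\mu)$ and is at most the right side of \eqref{eq:exact}. Faithfulness gives $D_\V(\mu)\ge\dim_BK$, which equals $m$ if $K=M$. This settles the case $h=0$.

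Let $h>0$. By the variational principle, $h$ is the supremum of $h_\nu$ over the ergodic measures on $K$ with $h_\nu>0$. Facts 2 and 3 show that Lemma \ref{lem:lower} applies to each such measure with $j=1$. Thus $D_\V(\mu)\ge1+h/\chi$. This proves (b) for $m=2$, and letting $\mu\to1$ proves (a).

Now let $m=3$ and let $V$ be the vector field of the flow. An ergodic measure of positive entropy gives no mass to the zeros of $V$. By Poincar\'e recurrence, $|D\phi^{-k}V(y)|=|V(\phi^{-k}y)|$ does not tend to zero for almost every $y$. So $V(y)$ is not tangent to the arc in fact 3. Take a short piece of this arc inside $W_{\eta/2}(y)$ and move it by the flow for a short time. This sweeps out a $C^1$ embedded $2$-disc. The disc lies in $W_\eta(y)$, because the flow commutes with $\phi$ and has bounded speed. Lemma \ref{lem:lower} with $j=2$ gives $D_\V(\mu)\ge2+h/\chi$, which proves (b).
\end{proof}

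\begin{remark}
Part (b) applies to the global attractor of the Lorenz equations. Indeed, cutting off the vector field far outside an absorbing ball gives a smooth flow on the three-sphere, for which this attractor is an attracting set. Formula \eqref{eq:exact} also holds for the product of a smooth surface diffeomorphism with the identity of an $(m-2)$-torus, by Lemma \ref{lem:lower} with $j=m-1$. So \eqref{eq:intro2} is sharp in every dimension $m\ge2$.
\end{remark}

\begin{remark}
The estimation entropy $h_{\rm est}(\chi,K)$ of Liberzon and Mitra \cite{lm} is the exponential growth rate of the number of $\eps$-balls needed to cover $K$ in the metrics $\max_{0\le t\le n}e^{\chi t}|\phi^ty-\phi^ty'|$, in the limit $\eps\to0$. Indexing orbit segments by their endpoints shows that $h_{\rm est}(\chi,K)=\chi D_\V(e^{-\chi})$ for the full observation, with natural logarithms. Hence every $C^\infty$ diffeomorphism of a closed surface satisfies
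\[
h_{\rm est}(\chi,M)=\chi+\max\{\chi,h_{\rm top}(\phi)\}.
\]
Kawan \cite{kawan} obtained a lower bound in terms of Lyapunov exponents when $\phi$ preserves a measure with bounded density.
\end{remark}

\subsubsection{The lower bound for ESNs}

The reservoirs constructed in Theorem \ref{thm:optimal} are only $C^1$ in the input. On surfaces, ordinary ESNs with smooth observations already approach the bound. We use Katok's horseshoe theorem \cite[Supplement, Section S.5]{kh}: if a $C^2$ diffeomorphism of a closed surface has entropy $h>0$, then for every $\gamma\in(0,h)$ it has a totally disconnected compact invariant hyperbolic set of saddle type with entropy greater than $h-\gamma$.

\begin{theorem}\label{thm:esn}
Let $\phi$ be a $C^\infty$ diffeomorphism of a closed surface $K=M$, and let $\mu=e^{-\chi}\in(0,1)$. The supremum of $\dim_B\HV$ over all vector-valued $C^\infty$ observations and all ESNs with $\|W\|\le\mu$ equals $\max\{2,1+h/\chi\}$.
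\end{theorem}

\begin{proof}
The upper bound is Corollary \ref{cor:main}. For the lower bound, include $y\in M\subset\R^d$ in the observation and use $d$ memoryless neurons with state $\tanh(y)$. This map is bi-Lipschitz on $M$, so $\dim_B\HV\ge2$.

Suppose that $h>0$, and take a horseshoe $\Gamma$ of entropy greater than $h-\gamma$. Split it into disjoint compact pieces $\Gamma_1,\dots,\Gamma_q$ whose diameters are smaller than an expansivity constant. Then orbits in $\Gamma$ have at least $e^{(h-\gamma)n}$ different itineraries over the times $-n+1,\dots,0$. For small $\eta$, choose smooth functions $\omega_a:M\to[0,1]$ equal to $1$ within distance $\eta$ of $\Gamma_a$, and to $0$ within distance $\eta$ of the other pieces. Add these functions to the observation.

Fix $\kappa\in(0,\mu)$. Choose $L$ with $\mu^L\le\frac13$, and $b>0$ such that $\tanh'\ge\kappa/\mu$ on $[0,3b/2]$. For each $a$, add a ring of $L$ neurons with the update
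\[
x_0\mapsto\tanh(\mu x_{L-1}+b\,\omega_a),\qquad x_i\mapsto\tanh(\mu x_{i-1})\quad(1\le i<L).
\]
The whole network has $\|W\|=\mu$. Entire solutions are limits of solutions started at zero, so the ring states are non-negative. If $t$ is the supremum of $\mu x_{L-1}+b\omega_a$ along an entire solution, then $\mu x_{L-1}\le\mu^Lt$, and so $t\le b+t/3$. Thus all arguments of $\tanh$ in the rings lie in $[0,3b/2]$, and $0\le\mu x_{L-1}\le b/2$.

For $y\in\Gamma$, the set $W_\eta(y)$ contains an unstable arc whose diameter is bounded below independently of $y$. All points of this arc give the same present and past values of the $\omega_a$ as $y$. Take points on two such arcs whose itineraries have their most recent disagreement at time $-j$, with $0\le j<n$. In one of the rings, the arguments of neuron $0$ at that time differ by at least $b/2$. During the next $j$ steps, these two values travel round the ring through identical increasing maps of slope at least $\kappa$. So the states at time $0$ differ by at least $\frac b2\kappa^{j+1}\ge\frac b2\kappa^n$.

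Choose one arc for each itinerary. On each arc, the memoryless neurons give at least $c\kappa^{-n}$ states that are $\frac b2\kappa^n$-separated, where $c>0$ is independent of $n$ and of the arc. Hence $\dim_B\HV\ge1+(h-\gamma)/\log(1/\kappa)$. Finally let $\gamma\to0$ and $\kappa\to\mu$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The dimension of $U$ is not an upper bound}\label{ssec:counter}

Fix $N\ge1$, $\mu\in(\frac12,1)$ and $\tau\in(0,\frac13]$. For a sequence $a=(a_k)_{k\in\Z}$ with $a_k\in\{-1,1\}^N$, put
\[
\iota(a)=\Bigl(a_0,\ \sum_{k\ge1}\tau^ka_k,\ \sum_{k\ge1}\tau^ka_{-k}\Bigr)\in\R^{3N}.
\]
Up to constant factors, $|\iota(a)-\iota(a')|$ equals $\tau^{\min\{|k|:\,a_k\ne a_k'\}}$. So the shift induces a bi-Lipschitz homeomorphism $\phi$ of the image $U$ of $\iota$, and
\[
\dim_BU=\frac{2N\log2}{\log(1/\tau)}.
\]
Let $\V$ be the space of trajectories of $\phi$. Since $2\mu>1$, there is $p\in(0,1)$ with $\tanh(2\mu p)=p$. Consider the $\mu$-contracting ESN
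\[
g(\iota(a),x)=\tanh(\mu x+\mu p\,a_0),\qquad x\in[-1,1]^N .
\]
The two maps $t\mapsto\tanh(\mu(t\pm p))$ send $[-p,p]$ onto $[0,p]$ and $[-p,0]$. Every point of $[-p,p]^N$ therefore has an infinite backward orbit in this cube, for a suitable choice of the $a_k$. Hence $[-p,p]^N\subset\HV$ and $\dim_B\HV=N$, whereas $\dim_BU\to0$ as $\tau\to0$.

This contradicts \cite[Theorem 3.4]{fadera}. The proof given there chooses the weights on the input space from the Lipschitz constant of the driver. Theorems \ref{thm:general} and \ref{thm:optimal} show that they must be matched to the contraction of the reservoir.

\subsection{The ESP cannot replace negative exponents}

Let $U=[0,1]$ and let $\V$ consist of the constant sequences. This is a smooth observation of the identity map of a circle. Let $H:U\to[0,1]^N$ be continuous and onto. For each coordinate $H_i$ and each $l\ge1$, choose a polynomial $H_{i,l}$ with $|H_{i,l}-H_i|\le2^{-l}$ on $U$. Let $\beta_l$ be a smooth function on $\R$ that vanishes on $[-2^{-l},2^{-l}]$ and has positive derivative elsewhere. Put
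\[
g_i(u,x)=x_i-\sum_{l\ge1}c_l\,\beta_l\bigl(x_i-H_{i,l}(u)\bigr).
\]
Choose $c_l>0$ so small that the sum is $C^\infty$ and its derivative in $x_i$ is at most $1$ on $[0,1]^2$. The sum vanishes at $x_i=H_i(u)$ and is strictly increasing in $x_i$. So $g(u,\cdot)$ maps $[0,1]^N$ into itself, fixes $H(u)$ and strictly decreases distances.

By compactness, distances that are at least a given $\delta>0$ decrease by a uniform amount in one step. Two distinct entire solutions with the same input would thus be unboundedly far apart in the past, so the ESP holds. Nevertheless $\HV=[0,1]^N$. The ESP alone therefore gives no bound better than $N_r$, even for smooth reservoirs with constant inputs.

\subsection{Finite smoothness of the driver}

For finite $r$, the number $h_r$ in Theorem \ref{thm:main} cannot be replaced by $h$. We use an oscillating function of the kind that appears in the finite smoothness examples of \cite{yomdin}.

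Let $a$ be a smooth north--south map of a circle. Choose a short closed arc $I$, with coordinate $s\in[0,1]$, such that $I$ and the closures of $\bigcup_{k\ge1}a^k(I)$ and $\bigcup_{k\ge1}a^{-k}(I)$ are pairwise disjoint. Let $t$ be a smooth function equal to $0$, $1$ and $-1$ on these three sets, respectively. Let $w$ be a $C^r$ function supported in $I$, with $w(s)=s^{2r+1}\sin(1/s)$ for small $s>0$. Let $b_t$ be a smooth flow on $\R/8\Z$ given by $\dot y=y$ on $[-2,2]$. The map
\[
\phi(s,y)=\bigl(a(s),\ b_{t(s)}(y)+w(s)\bigr)
\]
is a $C^r$ diffeomorphism of the torus. Its base map and fibre maps are circle homeomorphisms, so $h=0$ by Bowen's inequality for the entropy of an extension \cite[Theorem 17]{bowen}. Take $K=M$ and the full observation.

Suppose that $s\in I$, $|y_0|\le1$ and $|e^kw(s)|\le1$. The orbit of $(a^{-k}(s),y_0)$ has first coordinate $s$ after $k$ steps, and second coordinate $y_0+e^kw(s)$ after $2k+1$ steps. Put $\rho=e^{-k/(2r+1)}$. For large $k$, at least $c/\rho$ of the intervals $\{s:|1/s-2\pi i|\le\pi/2\}$, $i\in\mathbb N$, lie in $[\rho,2\rho]$. They are at least $\rho^2$ apart, and on each of them $e^kw$ takes every value in $[-1,1]$.

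Choose one of these intervals, and choose $y_0$ and $e^kw(s)$ from $\rho^2\Z\cap[-1,1]$. This gives at least $c\rho^{-5}$ orbit segments, any two of which are at least $c'\rho^2$ apart at some time. Their endpoints give input sequences that are $c'\mu^{2k+1}\rho^2$-separated for $d^\mu$. Hence
\[
D_\V(\mu)\ge\frac{5}{2+(4r+2)\chi},
\]
which exceeds $2$ when $\chi<1/(8r+4)$. By Theorem \ref{thm:optimal}, some contracting reservoir has $\dim_B\HV>2=m$, although $h=0$.

\section{Discussions and conclusions}\label{sec:disc}

The dimension of a driven reservoir is controlled by two rates: the rate $h$ at which the driver produces information, and the rate $\chi$ at which the reservoir forgets it. For a smooth $m$-dimensional driver, the condition $\chi\ge h$ keeps the pullback attractor of a contracting reservoir at most $m$-dimensional, whatever the number of neurons. For surface maps and three-dimensional flows this condition cannot be weakened. If a flow of entropy $h_0$ is sampled with step $\Delta t$, the corresponding sufficient condition on an ESN with $\|W\|<1$ is $\|W\|\le e^{-h_0\Delta t}$.

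Theorem \ref{thm:optimal} identifies $D_\V(\mu)$ as the optimal bound for every input space, but we have not found a closed formula for it in every case. One open case is that of a non-hyperbolic attractor with $\dim_BK<m$ in the range $\mu<e^{-h}$. There, for a faithful observation, our results only place $D_\V(\mu)$ between $\dim_BK$ and $m$. Another is that of drivers with several stable directions, for which \eqref{eq:intro2} need not be an equality. Finally, we do not know whether the correction $mR/r$ for $C^r$ drivers has the optimal size.

\end{document}
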